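# Age-Difference Thresholds Come Within 4/3 of Clairvoyant Scheduling in Large Multi-Source, Multi-Destination Systems with Independent Stationary Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When updates reach their sources irregularly, a scheduler must weigh the age at a destination against the age of the packet on hand. We study $N$ sources with one-packet buffers that share $d$ channels, each source multicasting to any number of destinations. The arrival processes are stationary, ergodic and independent across sources, with finite mean age at the source, and are otherwise arbitrary. Erasures and feedback have a known law and are independent across transmissions. Erasures may be correlated across destinations, and feedback may be partial or noisy.

We give a policy that applies a threshold to a weighted sum of age differences and is not told the arrival laws. Its long-run weighted Age of Information (AoI) is at most $4/3+\epsilon$ times that of the best scheduler that knows all future arrivals, plus an additive term. Per unit weight, this term depends only on $\epsilon$ and the smallest success probability. With equal weights, success probabilities and numbers of destinations, it is negligible as $N/d\to\infty$. If in addition the ages at the sources are small compared with the optimal AoI, the policy is asymptotically optimal, and we find the optimum to first order. No causal policy can replace $4/3$ by a constant below $12/11$.

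## I. Introduction

Sensors, vehicles and market feeds produce updates at times that the network does not choose. These times may be periodic, bursty or strongly dependent, and several monitors often need the same update. Freshness at a monitor is measured by the AoI, the time since its newest packet was generated [2].

Singhal, Kavitha and Shankar [1] considered Bernoulli arrivals and one destination. They proposed serving the sources with the largest difference between the age at the destination and the age at the source, a rule that needs no arrival rates. They bounded its loss by $O(p^2)$, where $p$ is the success probability, with a constant that grows with the horizon. They left multiple destinations for future work.

We ask how much a scheduler can achieve from age differences when $p$ is arbitrary, the horizon is infinite, the arrivals have memory and the destinations are many. In a large system, one threshold on a weighted age difference turns out to be enough. Even complete knowledge of future arrivals improves on it by at most a factor of about $4/3$.

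**Related work:** For Bernoulli arrivals and one destination per source, Kadota and Modiano [4] obtain a factor of 4. For renewal arrivals, Zhao and Kadota [5] obtain 2 plus the weighted mean of the normalised second moments of the inter-arrival times. In a continuous-time model, Saurav and Vaze [6] compare with an offline scheduler, and their ratio also grows with the inter-arrival variance. For Poisson arrivals the ratio is 3 [7]. These guarantees hold for every $N$. Ours needs a large system, but its constant is smaller and does not depend on the arrival laws.

Asymptotic optimality is known for round robin on reliable channels with fixed arrival rates [8], and for Whittle's index in certain networks with always-fresh packets [9]. Multicast from one source is studied in [10], [11], and scheduling with imperfect feedback in [5], [12].

Several ingredients come from earlier work. Age differences were used as priorities in [13] and compared with a common threshold, for random access, in [14]. Threshold rules for one source with a transmission cost are compared with the offline optimum in [15]. Letting a real system follow independent simulated single-source processes is the idea of [16]. Our weights solve a classical matrix scaling problem [17].

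**Contributions:** Under the assumptions of Section II, we prove the following.

(a) A lower bound for all schedulers, including clairvoyant ones. It accounts for arrival gaps, correlated erasures and imperfect feedback (Theorem 1).

(b) A threshold policy that comes within $4/3+\epsilon$ of this bound, up to an additive term, without knowing the arrival laws (Theorem 2). When the additive term is negligible and either the channels or the arrivals are the dominant bottleneck, the ratio tends to one.

(c) A family of large systems in which every causal policy loses a factor approaching $12/11$ (Theorem 3).

## II. Problem Definition

Time is slotted. In each slot at most $d$ distinct sources among $1,\dots,N$ transmit. Source $n$ has $M_n$ destinations, with weights $w_{nj}>0$. It keeps only its newest packet and may send it repeatedly. The age of this packet in slot $t$ is $g_n(t)$, which is zero if the packet arrived at the start of that slot. We make two assumptions.

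**(A1)** The arrival processes are stationary, ergodic and independent across sources, and $\mathbb E g_n(0)<\infty$.

**(A2)** Each transmission of source $n$ produces an *outcome* $(\mathcal D,Y)$. Here $\mathcal D$ is the set of destinations that decode, and $Y$ is a feedback symbol, from a finite alphabet, that the scheduler sees at the end of the slot. Outcomes are independent of each other and of the arrivals. Their law depends only on $n$ and is known. We assume $p_{nj}:=\mathbb P(j\in\mathcal D)>0$ and put $p:=\min_{n,j}p_{nj}$.

Full feedback is the case $Y=\mathcal D$, and no feedback is the case of constant $Y$. The system of [1] has $M_n=1$, unit weights, equal success probabilities, full feedback and Bernoulli arrivals. Unlike [1], we allow channels to idle.

**Age of Information (AoI):** If destination $j$ decodes source $n$ in slot $t$, then $h_{nj}(t+1)=g_n(t)+1$. Otherwise $h_{nj}(t+1)=h_{nj}(t)+1$. We start from $h_{nj}(1)=g_n(0)+1$.

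**Average Age of Information (AAoI):** The cost of a policy $\pi$ is
$$J(\pi):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n,j}w_{nj}\,\mathbb E h_{nj}(t).$$
A *causal* policy may use the arrivals so far, past feedback and private randomness. A *clairvoyant* policy may also use all future arrivals. Let $J^*$ and $J^\circ$ be the infima of $J$ over these two classes, so that $J^\circ\le J^*$.

## III. MDP Formulation

We separate the controlled part of the state from the arrivals. With Bernoulli arrivals this gives a Markov Decision Process (MDP) in the variables $(g,x)$ below. In general, the arrival history is a further, uncontrolled, part of the state.

**States:** Define
$$X_n(t):=g_n(t-1)+1-g_n(t),\qquad \delta_{nj}(t):=h_{nj}(t+1)-g_n(t)-1 .$$
In an arrival slot, $X_n(t)$ is the gap since the previous arrival, and in other slots it is zero. The quantity $\delta_{nj}(t)$ is the age difference left at the end of slot $t$. It equals zero if $j$ decodes in that slot, and $\delta_{nj}(t-1)+X_n(t)$ otherwise. The scheduler keeps an estimate $x_n(t)\in\mathbb R_+^{M_n}$ of the vector $\delta_n(t)$, with $x_n(t)=0$ for $t\le0$.

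**Transitions:** A symbol $Y$ determines a vector $\beta$ by $\beta_j:=\mathbb P(j\notin\mathcal D\mid Y)$. In slot $t$, the estimate first grows by $X_n(t)\mathbf 1$. A transmission then replaces $x_n$ by the coordinatewise product $\beta\circ x_n$.

To see that this estimate is unbiased, index the outcomes of each source by its transmission count. Condition on all arrivals, all symbols and the private randomness. The schedule is then fixed, and the sets $\mathcal D$ are independent, each with its conditional law given its own symbol. Hence $x_n(t)$ is the conditional mean of $\delta_n(t)$.

**Cost:** Put $W_n:=\sum_jw_{nj}$ and $G_n:=W_n(\mathbb E g_n(0)+\tfrac12)$, and let $W$ and $G$ be their sums over $n$. Then
$$J(\pi)=G+\frac W2+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_n\mathbb E[w_n\cdot x_n(t)].\tag{1}$$

## IV. Near Optimal Policy

We first choose how to weight the destinations. For source $n$, let $a_n$ be the positive solution of
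$$a_{nj}\sum_{i=1}^{M_n}\frac{a_{ni}}{1-\mathbb E[\beta_i\beta_j]}=w_{nj},\qquad j=1,\dots,M_n.\tag{2}$$
It exists, is unique, and is found by concave maximisation (Lemma 1). The *index* of source $n$ is $a_n\cdot x_n$. In the system of [1], this is the age difference times a constant.

Let $\beta^1,\beta^2,\dots$ be independent copies of $\beta$ for source $n$, independent of the arrivals. Put $S_{n,i}:=a_n\cdot(\beta^1\circ\dots\circ\beta^i)$, where the empty product is $\mathbf 1$. Define
$$A_n:=\sum_j\frac{a_{nj}}{p_{nj}},\qquad A:=\sum_nA_n,\qquad L:=\frac{A^2}{2d},$$
$$\Gamma_n(y):=\frac12\sum_{i\ge0}\mathbb E\big(X_n(0)S_{n,i}-y\big)_+^2,\qquad
\Lambda:=\sup_{y\ge0}\Big\{yA-\frac{dy^2}2+\sum_n\Gamma_n(y)\Big\}.\tag{3}$$
All proofs are in the Appendix.

**Theorem 1.** *Under (A1) and (A2), $J^\circ\ge\Lambda+W/2$ and $\Lambda\ge\max\{L,G\}$.*

Here $L$ is the cost of sharing the channels and $G$ is the cost of waiting for arrivals. With one destination per source and full feedback, $A_n=\sqrt{w_{n1}/p_{n1}}$, and $L$ is the square-root bound of [3].

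The idea of the policy is: *after each arrival, transmit until the index is below a threshold.* The rest of its description fits this rule onto $d$ channels and tunes the threshold. Fix an integer $m\ge20$ and put $\eta:=1/m$,
$$b:=\Big\lceil\frac{2\ln m}p\Big\rceil,\qquad B:=mb,\qquad F:=10m^2B\lceil\ln m\rceil,$$
$$D:=\Big\lceil\max\Big\{F,\ mbN,\ \frac{8mA^2}{p\min_nW_n}\Big\}\Big\rceil,\qquad \theta_r:=\frac{\eta A}d(1+\eta)^{r/m^2}\quad(r=0,1,\dots).$$
The policy $\pi_m$ has four parts.

**Reference process:** For each source, the scheduler runs a copy of the dynamics of Section III in which transmissions take no time. The copy works in *blocks* of $D$ slots. The first block starts in a uniformly random slot of $\{1,\dots,D\}$, independently for each source, and no transmission is made before it.

Each block begins with a *restart*, which sets $x_n=0$. A block at *level* $r$ draws a threshold $\vartheta$ uniformly from $\theta_r,\dots,\theta_{r+m^2-1}$. In each slot, after adding $X_n(t)\mathbf 1$, the copy transmits for as long as $a_n\cdot x_n\ge\vartheta$.

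**Background slots:** In every $m$-th slot, each channel independently picks source $n$ with probability $A_n/A$. Each picked source transmits once, and its feedback is ignored. The other slots are called *regular*.

**Execution:** Time is also cut into *frames* of $F$ slots. Suppose that the reference process of source $n$ makes $c$ transmissions in frame $f$. Its *job* for that frame consists of the first $\min\{c,B\}$ of them. If $c>B$, or if the source restarts in frame $f$, the job ends with $b$ extra transmissions whose feedback is ignored.

Jobs are run in the regular slots of frame $f+1$, always with the newest packet. A free channel takes the next nonempty job, in order of source number, and keeps it until it ends. The real feedback drives the reference process, so the length of a job is discovered as it runs. Reference transmissions that are not carried out in frame $f+1$ are given simulated outcomes.

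**Choice of level:** Draw $d'$ once, uniformly from $[(1-6\eta)d,(1-5\eta)d]$. Let $\bar r$ be the least $r$ with $\theta_r\ge2A/d$. In each slot $t\ge D$, and for each $r\le\bar r$, replay the last $D$ slots of every source as a block of level $r$, with simulated outcomes. Let $\hat\lambda_r$ be the running average of the total number of transmissions in a replay, divided by $D$. Each new block uses the least $r$ with $\hat\lambda_r\le d'$, or $\bar r$ if there is none.

This policy is causal, and its description does not involve the arrival laws. Our main result bounds its cost.

**Theorem 2.** *There is an absolute constant $C$ such that, under (A1) and (A2) and for every $m\ge20$,*
$$J(\pi_m)\le\Big(1+\frac Cm\Big)\min\Big\{\frac43\Lambda,\ L+G\Big\}+Cm^3(\ln m)^2\,\frac Wp .\tag{4}$$

**Remarks:** Call a system *symmetric* if $w_{nj}=1$, $p_{nj}=p$ and $M_n=M$ for all $n,j$. The arrival laws, erasure correlations and feedback may still differ between sources. Lemma 1 gives $A_n^2\ge M/p$, so $W/p\le2dL/N$. Take $m=\lceil(N/d)^{1/4}\rceil$. As $N/d\to\infty$, Theorems 1 and 2 give
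$$\frac{J(\pi_m)}{J^\circ}\le\min\Big\{\frac43,\ 1+\frac GL,\ 1+\frac LG\Big\}+O\Big(\Big(\frac dN\Big)^{1/4}\ln^2\frac Nd\Big).\tag{5}$$
The error is uniform in $p$, $M$, the outcome laws and the arrival laws. No mixing rate is needed. For example, (5) covers arbitrary periodic patterns with independent uniform phases.

We have not optimised the additive term, and (4) says little for small $N/d$. Also, the theorem concerns $\pi_m$, not the stationary rule of [1] itself.

## V. Examples

**(a) The optimal AAoI with several destinations.** Consider a symmetric system with independent erasures and full feedback. Equation (2) gives $a_{nj}^2=p(2-p)/(M+1-p)$. Suppose that $N/d\to\infty$ and $\frac1N\sum_n\mathbb E g_n(0)=o(N/(pd))$. Then $G=o(L)$, and Theorems 1 and 2 give
$$\frac{J^*}{NM}\sim\frac{J^\circ}{NM}\sim\frac N{2pd}\cdot\frac{M(2-p)}{M+1-p}.$$
Without feedback, $a_{nj}^2=p(2-p)/M$ and the last factor becomes $2-p$. In this limit, feedback is therefore worth a factor of exactly $1+(1-p)/M$. By (2), the limit depends on correlated erasures only through the pairwise moments $\mathbb E[\beta_i\beta_j]$.

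**(b) Where $4/3$ comes from.** Take one source, one destination and $p=1$. Let $s$ be large and even, and let packets arrive in slots $0,\dots,3s-1$ of each period of length $6s$.

The threshold $s$ sends in slots $0,s,2s$. The ages then sum to about $(1+1+16)s^2/2=9s^2$ per period. Sending in slots $0,\,3s/2,\,3s-1$ uses as many transmissions and gives about $(\frac94+\frac94+9)s^2/2=\frac{27}4s^2$. So a threshold rule can lose the full factor $4/3$ against a schedule with the same load.

**(c) Some loss is unavoidable.** The next result applies to all causal policies, including those that know the arrival laws.

**Theorem 3.** *For every $\epsilon>0$ there is a sequence of symmetric systems satisfying (A1) and (A2), with $M=d=p=1$ and $N\to\infty$, along which $\liminf J^*/J^\circ\ge12/11-\epsilon$.*

## VI. Conclusion

We have shown that a threshold on a weighted age difference remains effective with many destinations, imperfect feedback and general stationary ergodic arrivals. In large symmetric systems with independent sources, the worst-case value of knowing all future arrivals lies between $12/11$ and $4/3$. Its exact value remains open. So does the best guarantee for arrivals that are correlated across sources, since our execution step relies on their independence.

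## Appendix

The four lemmas follow the proofs of the theorems. When one source is considered, we drop $n$ from $a,w,x,X,g$ and $S$.

**Proof of Theorem 1:** Fix a clairvoyant policy, a source $n$, a horizon $T$ and $y\ge0$. As in Lemma 2, let $\kappa$ be the number of transmissions of this source in slots $1,\dots,T$. Append infinitely many dummy transmissions, and let $I_k$ be the index just before the $k$-th transmission.

Between arrivals, $x$ cannot increase. Hence
$$X(t)\,w\cdot x(t-1)\le\sum_{s=t-X(t)}^{t-1}w\cdot x(s).$$
These ranges of $s$ are disjoint, so Lemma 2(iii) gives
$$TG_n+\sum_{t=1}^T\mathbb E[w\cdot x(t)]\ge\frac12\,\mathbb E\sum_{k\ge1}I_k^2.\tag{6}$$
For every $I\ge0$,
$$\tfrac12I^2\ge yI+\tfrac12(I-y)_+^2-\min\{\tfrac12y^2,\ yI\}.$$
For real transmissions, bound the minimum by $y^2/2$. For dummy ones, $x(T)\le\sum_{t=1}^TX(t)\mathbf 1$ gives $\mathbb E I_{\kappa+1+i}\le(1-p)^iT\sum_ja_j$. Their minima therefore have total expectation $O(\ln T)$. By Lemma 2(ii), the right side of (6) is at least
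$$TyA_n+T\Gamma_n(y)-\tfrac12y^2\,\mathbb E\kappa-O(\ln T).$$
All sources together transmit at most $dT$ times. Summing over $n$, dividing by $T$ and using (1) gives $J^\circ\ge\Lambda+W/2$.

Taking $y=A/d$ in (3) gives $\Lambda\ge L$. Taking $y=0$ gives $\Lambda\ge G$, since $\Gamma_n(0)=G_n$ by Lemma 1. ∎

**Proof of Theorem 2:** Let $\lambda_r$ be the expected number of reference transmissions in a block of level $r$, summed over the sources and divided by $D$. Let $r^*$ be the least $r$ with $\lambda_r\le d'$. In Steps 1–4 we fix $d'$ and suppose that every block uses level $r^*$. Write $\theta=\theta_{r^*}$ and $\lambda=\lambda_{r^*}$.

**Step 1: the level.** Every reference transmission has index at least $\vartheta$. By Lemma 2(ii), a block of source $n$ with threshold $\vartheta$ has at most $DA_n/\vartheta$ transmissions on average. Consecutive levels share all but one of their $m^2$ thresholds. Therefore
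$$\lambda_r\le\frac A{\theta_r},\qquad\lambda_{r-1}-\lambda_r\le\frac A{m^2\theta_0}=\eta d .$$
In particular, $r^*\le\bar r$.

If $r^*>0$, then $d'<\lambda_{r^*-1}\le A/\theta_{r^*-1}$. It follows that $\lambda\ge(1-7\eta)d$, and that every threshold in use is at most $(1+\eta)\theta_{r^*-1}\le2A/d$. If $r^*=0$, then $\theta=\eta A/d$. In both cases,
$$\theta\le\vartheta\le\min\{(1+\eta)\theta,\ 2A/d\},\qquad\theta^2(d-\lambda)\le56\eta L.\tag{7}$$

**Step 2: the cost of a block.** Number the slots of a block of source $n$ as $1,\dots,D$, condition on $\vartheta$, and apply Lemma 2 with $T=D$. The reference process transmits only in arrival slots, and $a\cdot x(t)<\vartheta$ at the end of every slot.

Thus $x$ is zero before the first arrival and constant between arrivals. The stretch from the last arrival to the end of the block has at most $g(D)+1$ slots, and on it $w\cdot x\le A_n\vartheta$ by Lemma 1. Hence
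$$\sum_{t=1}^Dw\cdot x(t)\le\sum_{t=1}^DX(t)\,w\cdot x(t-1)+A_n\vartheta\,(g(D)+1).$$
Lemma 1 also gives $\Phi(x(D))\le\vartheta^2/(2p)$. By Lemma 2(iii),
$$DG_n+\mathbb E\sum_{t=1}^Dw\cdot x(t)\le\frac12\mathbb E\sum_{k\le\kappa}I_k^2+\frac{\vartheta^2}{2p}+A_n\vartheta\,\mathbb E[g(0)+1].$$
By (7) and $1\le\mathbb E[g(0)+1]\le2G_n/W_n$, the last two terms total at most $8A^2G_n/(pW_n)\le\eta DG_n$.

Let $J_{\rm ref}$ be $G$ plus the long-run mean of $\sum_nw_n\cdot x_n(t)$ in the reference processes. We have shown that
$$J_{\rm ref}\le Q+\eta G,\qquad Q:=\frac1{2D}\sum_n\mathbb E\sum_{k\le\kappa}I_k^2,\tag{8}$$
where the inner sum is over one block of source $n$.

**Step 3: comparison with the lower bound.** Consider the $(i+1)$-th reference transmission of slot $t$, if there is one. Since $a\cdot x(t-1)<\vartheta$, its index satisfies
$$\vartheta\le I\le\vartheta+X(t)S_i^t,$$
with $S_i^t$ as in Lemma 2. So every overshoot of the threshold is accounted for by a single arrival gap. By Lemma 2(i), for every $y\ge0$,
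$$\frac12\,\mathbb E\sum_{k\le\kappa}(I_k-\vartheta-y)_+^2\le D\,\Gamma_n(y).\tag{9}$$

Take $y=3\theta/2$ and $\rho=(4+\eta)/3$. Sum the inequality of Lemma 3 over all transmissions, and use (9) and Lemma 2(ii). This gives
$$Q\le\rho\Big(yA-\frac{\lambda y^2}2+\sum_n\Gamma_n(y)\Big)\le\rho\Lambda+\frac{9\rho}8\,\theta^2(d-\lambda).\tag{10}$$

For a second bound, write
$$\tfrac12I^2=\vartheta I-\tfrac12\vartheta^2+\tfrac12(I-\vartheta)^2\le(1+\eta)\theta I-\tfrac12\theta^2+\tfrac12(I-\vartheta)^2 .$$
Using (9) with $y=0$, we get
$$Q\le(1+\eta)\theta A-\tfrac12\lambda\theta^2+G\le(1+\eta)^2L+G+\tfrac12\theta^2(d-\lambda).\tag{11}$$

Both $L$ and $G$ are at most $\min\{\frac43\Lambda,L+G\}$. So (7), (8), (10) and (11) yield, with an absolute implied constant,
$$J_{\rm ref}\le(1+O(\eta))\min\{\tfrac43\Lambda,\ L+G\}.$$

**Step 4: execution.** The arrivals are stationary and the block phases are uniform. In any slot, the expected number of reference transmissions is therefore at most $\lambda\le(1-5\eta)d$, and the expected number of restarts is $N/D$. Lemma 4 applies. Since $F=O(m^3(\ln m)^2/p)$, it gives (4) for the policy that always uses level $r^*$. This level takes finitely many values, so the bound also holds after averaging over $d'$.

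**Step 5: the estimated level.** The replay counts of one source are integrable functions of an ergodic arrival process and of independent, identically distributed simulation variables. They therefore form a stationary ergodic sequence. By the ergodic theorem, $\hat\lambda_r\to\lambda_r$ almost surely for each $r\le\bar r$. Almost surely no $\lambda_r$ equals $d'$, so $\pi_m$ eventually uses level $r^*$ in every block.

Couple $\pi_m$ with the fixed-level policy by using the same phases, threshold draws and background choices. Attach reference outcomes to source, block and transmission number. Attach extra outcomes to source and frame, and background outcomes to source and slot.

From some finite random time on, the two policies make the same transmissions with the same outcomes. Once every destination has next decoded a background transmission, their ages agree forever. Under both policies, the ages are bounded by the background ages in the proof of Lemma 4, which are uniformly integrable in $t$. The difference of the expected ages thus tends to zero, and (4) holds for $\pi_m$. ∎

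**Proof of Theorem 3:** Fix $m$, let $s\to\infty$, and take $N=\lfloor2s(1-5\eta)\rfloor$. At each source the arrival gaps follow the cycle $2s,\,s,\,Z$. Here $Z$ equals $s$ or $3s$ with equal probability, independently in each cycle. We use independent stationary versions of this process. A cycle has mean length $5s$, and its squared gaps have mean sum $10s^2$. Hence $G=Ns$.

Consider a causal policy and a packet with preceding gap $u$ and following gap $v$. While this packet is the newest and is unsent, $\delta\ge u$. Charge it $u$ for each such slot, and $2s^2$ if it is sent.

- If $(u,v)$ is $(Z,2s)$ or $(2s,s)$, then $uv\ge2s^2$. The charge is at least $2s^2$ whether or not the packet is sent.
- If $(u,v)=(s,Z)$, the policy does not know $Z$ during the first $s$ slots. Sending in those slots costs at least $2s^2$. Otherwise the charge is $s^2$ if $Z=s$, and at least $3s^2$ if $Z=3s$.

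Every packet thus has expected charge at least $2s^2$. Packets arrive at total rate $3N/(5s)$, and at most one is sent per slot. By (1),
$$J^*\ge Ns+\tfrac65Ns-2s^2 .$$

Now take a clairvoyant reference process without restarts. It sends every packet on arrival, except the packet between the gaps $s$ and $Z$ when $Z=s$. Its total load is $N/(2s)\le1-5\eta$, and $J_{\rm ref}=\frac{11}{10}Ns$. Since $L=N^2/2\le Ns$, Lemma 4 gives $J^\circ\le(\frac{11}{10}+6\eta)Ns+3FN$. Therefore
$$\liminf_{s\to\infty}\frac{J^*}{J^\circ}\ge\frac{11/5-1/(1-5\eta)}{11/10+6\eta},$$
which tends to $12/11$ as $m\to\infty$. ∎

**Lemma 1.** *Fix a source $n$ and put $K_{ij}:=1/(1-\mathbb E[\beta_i\beta_j])$.*

*(i) Equation (2) has a unique positive solution. It satisfies $w_j\le a_jA_n$ and $\sum_jw_j/p_{nj}\le A_n^2$.*

*(ii) Let $\Phi(x):=\frac12\sum_{i,j}a_ia_jK_{ij}x_ix_j$. For $x\ge0$ and $z\ge0$, we have $0\le\Phi(x)\le(a\cdot x)^2/(2p)$ and*
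$$\Phi(x+z\mathbf 1)-\Phi(x)=z\,w\cdot x+\tfrac12W_nz^2,\qquad\Phi(x)-\mathbb E\Phi(\beta\circ x)=\tfrac12(a\cdot x)^2.$$

*(iii) $\sum_{i\ge0}\mathbb E S_i=A_n$, $\ \sum_{i\ge0}\mathbb E S_i^2=W_n$, $\ \mathbb EX(t)=1$ and $\frac12W_n\mathbb EX(t)^2=G_n$.*

**Proof:** Since $0\le\beta_j\le1$ and $\mathbb E\beta_i=1-p_{ni}$, we have $1\le K_{ij}\le1/p_{ni}$.

(i) We have $K_{ij}=\sum_{k\ge0}(\mathbb E[\beta_i\beta_j])^k$, so $K$ is positive semidefinite by the Schur product theorem. The function $\sum_jw_j\ln a_j-\frac12a^{\top}Ka$ is thus strictly concave on the positive orthant. It tends to $-\infty$ at the boundary and at infinity, and its critical point equation is (2). The bound on $K_{ij}$ gives $w_j\le a_jA_n$. Dividing by $p_{nj}$ and summing gives the last claim.

(ii) The bound follows from $K_{ij}\le1/p$. The first identity follows from (2), and the second from $K_{ij}(1-\mathbb E[\beta_i\beta_j])=1$.

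(iii) Summing geometric series gives $\sum_i\mathbb ES_i=\sum_ja_j/p_{nj}$ and $\sum_i\mathbb ES_i^2=a^{\top}Ka=W_n$. For $k\ge1$, stationarity gives $\mathbb P(X=k)=\mathbb P(g=k-1)-\mathbb P(g=k)$. Hence $\mathbb P(X\ge k)=\mathbb P(g=k-1)$, so $\mathbb EX=1$ and $\mathbb EX^2=2\mathbb Eg+1$. ∎

**Lemma 2.** *Run source $n$ over slots $1,\dots,T$ from $x(0)=0$, allowing any finite number of transmissions per slot. Decisions may use all arrivals and any randomness independent of this source's symbols, but may use its $k$-th symbol only after its $k$-th transmission. Let $\kappa_t$ be the number of transmissions before slot $t$, and $\kappa$ the total. Append infinitely many dummy transmissions after slot $T$, with no further arrivals. Let $I_k$ be the index just before the $k$-th transmission, and let $\beta^k$ be the vector that this transmission produces. Then:*

*(i) $S_i^t:=a\cdot(\beta^{\kappa_t+1}\circ\dots\circ\beta^{\kappa_t+i})$ has the law of $S_i$ and is independent of the arrivals.*

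*(ii) $\mathbb E\sum_{k\ge1}I_k=TA_n$, and $\frac12\mathbb E\sum_{k\ge1}(I_k-y)_+^2\ge T\,\Gamma_n(y)$ for $y\ge0$.*

*(iii) $\frac12\mathbb E\sum_{k\ge1}I_k^2=TG_n+\mathbb E\sum_{t=1}^TX(t)\,w\cdot x(t-1)$, and $\frac12\mathbb E\sum_{k>\kappa}I_k^2=\mathbb E\Phi(x(T))$.*

**Proof:** Let $\mathcal F_k$ be generated by all arrivals, the outside randomness (including the symbols of other sources) and the first $k$ symbols of this source. The vector just before the $k$-th transmission is $\mathcal F_{k-1}$-measurable. Moreover, $\kappa_t$ and $\kappa$ are finite stopping times. The symbols after a stopping time are again independent copies of $Y$, independent of $\mathcal F_0$. This proves (i).

The dynamics are linear, so
$$I_k=\sum_{t\le T:\ \kappa_t<k}X(t)\,S^t_{k-1-\kappa_t}.$$
Summing over $k$ and using (i) and Lemma 1(iii) gives the first part of (ii). The function $u\mapsto(u-y)_+^2$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Therefore
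$$\sum_{k\ge1}(I_k-y)_+^2\ge\sum_{t=1}^T\sum_{i\ge0}\big(X(t)S_i^t-y\big)_+^2,$$
which gives the second part.

For (iii), follow $\Phi$ along the process. By Lemma 1(ii), it rises by $X(t)\,w\cdot x(t-1)+\frac12W_nX(t)^2$ at the start of slot $t$. At the $k$-th transmission it falls by $\frac12I_k^2$ in conditional mean given $\mathcal F_{k-1}$. It starts at zero, tends to zero almost surely, and is bounded by the integrable variable $\frac12W_n(\sum_tX(t))^2$. So the expected total rise equals the expected total fall. The same argument, started after transmission $\kappa$, gives the second identity. ∎

**Lemma 3.** *Let $0<\theta\le\vartheta\le(1+\eta)\theta$, $y=3\theta/2$ and $\rho=(4+\eta)/3$. For all $I\ge\theta$,*
$$I^2\le\rho\big(2yI-y^2+(I-\vartheta-y)_+^2\big).$$

**Proof:** By scaling, take $\theta=1$. If $I\ge\vartheta+y$, the bracket equals $(I-\vartheta)^2+3\vartheta$. The Cauchy–Schwarz inequality gives
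$$I^2\le\big((I-\vartheta)^2+3\vartheta\big)\big(1+\vartheta/3\big),$$
and $1+\vartheta/3\le\rho$.

On $[1,\vartheta+y]$, the function $I^2-\rho(2yI-y^2)$ is convex. It is nonpositive at the right endpoint by the first case. At $I=1$ it equals $1-3\rho/4\le0$. ∎

**Lemma 4.** *Suppose that each source has a reference process determined by its own arrivals, its own past symbols and independent private randomness. Suppose that in every slot the expected total numbers of reference transmissions and of restarts are at most $(1-5\eta)d$ and $N/D$. Define $J_{\rm ref}$ as in Step 2. Then the background and execution rules of Section IV achieve*
$$J\le J_{\rm ref}+3FW+4\eta L+2\eta^2G .$$

**Proof:** Whether a reference transmission is carried out or simulated is decided before its outcome is seen. We may therefore draw all reference outcomes in advance, separately from those of the extra and background transmissions. The reference processes, and hence the job lengths, are then independent across sources.

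*Overload.* A job for $c$ reference transmissions has length at most $(1+\eta)c$, plus $b$ in case of a restart. Its length never exceeds $2B$. The expected total length of the jobs of one frame is at most
$$(1+\eta)(1-5\eta)dF+bNF/D\le(1-3\eta)dF .$$
The variances sum to at most $2BdF$. By Bernstein's inequality, the jobs of the sources other than $n$ total more than $(1-2\eta)dF$ with probability at most
$$\exp\Big(-\frac{(\eta dF)^2}{4BdF+\frac43B\eta dF}\Big)\le\exp\Big(-\frac{\eta^2F}{5B}\Big)\le\eta^2.\tag{12}$$
Outside this event, the job of source $n$ starts after at most $(1-2\eta)F$ regular slots, because all channels are busy until it starts. A frame has $(1-\eta)F$ regular slots and $2B\le\eta F$, so the job is completed.

*Background ages.* Let $\sigma$ be the last background slot before $t$ in which $j$ decoded source $n$, with $\sigma=0$ if there is none. Then
$$h_{nj}(t)\le\bar h_{nj}(t):=t-\sigma+g_n(\sigma).$$
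A background slot picks source $n$ with probability $1-(1-A_n/A)^d\ge(1+A/(dA_n))^{-1}$. So $t-\sigma$ is stochastically dominated by $m$ times a geometric variable with mean $(1+A/(dA_n))/p_{nj}$. Also $g_n(\sigma)$ has the law of $g_n(0)$, since $\sigma$ is independent of the arrivals. The variables $\bar h_{nj}(t)$ are thus uniformly integrable in $t$. By Lemma 1(i),
$$\sum_{n,j}w_{nj}\,\mathbb E\bar h_{nj}(t)\le G+\frac{mW}p+2mL.\tag{13}$$

*Comparison with the reference.* Let $\delta^{\rm ref}_{nj}(t)$ be the age difference defined by the reference outcomes, where a restart counts as a reception by all destinations. As in Section III, it has the same mean as the reference estimate $x_{nj}(t)$.

Let $f$ be the frame of the last reference reception by $j$ up to slot $t$. Suppose that the job of source $n$ for frame $f$ is completed, and that $j$ decodes one of its extra transmissions if it has any. If it has none, then it contains that reference transmission itself. Either way, by the end of frame $f+1$, destination $j$ holds a packet at least as fresh as its reference packet. Hence
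$$h_{nj}(t+2F)\le2F+g_n(t)+\delta_{nj}^{\rm ref}(t).\tag{14}$$
If there has been no reference reception, (14) holds trivially.

Condition on the arrivals and the whole reference process of source $n$, and on the background choices and outcomes. This fixes $f$ and $\bar h_{nj}(t+2F)$. It does not affect the other sources' jobs or the extra outcomes. By (12) and $(1-p)^b\le\eta^2$, the conditional probability that (14) fails is at most $2\eta^2$. When it fails, we bound the age by $\bar h_{nj}(t+2F)$.

Summing with weights, averaging over $t$ and using (13), we obtain
$$J\le J_{\rm ref}+2FW+2\eta^2\Big(G+\frac{mW}p+2mL\Big).$$
Since $2\eta/p\le F$, the lemma follows. ∎
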